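# The Statistical Value of Separability in the Conditional LATE Model: A Sharp Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Xie (2020) show that, under global monotonicity, the instruments enter treatment choice through a scalar index that does not involve the covariates. This paper determines how much that restriction can help in estimation. Suppose there are $p$ instruments and $d$ continuous covariates with bounded conditional density, and the propensity score is Hölder of order $\beta>1$. We find, up to constants, the worst-case minimax $L^1$ risk over known instrument supports that come within $\delta$ of every point of the unit cube. The result holds uniformly in $\delta$ and the sample size. At $\delta=0$, separability delivers the rate of a smooth index model. On discrete supports, which may vary with the sample size, the scalar index can cost as much as $\min(p,\beta)$ regressors. If $\beta>p\ge2$, rounding the instruments to a grid much finer than the optimal bandwidth can remove the entire gain. The result extends to outcome regressions and ordered treatments.

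**JEL Classification:** C14, C21, C26

**Keywords:** Latent index representation, Monotonicity, Separability, Discrete instruments, Minimax lower bound.

## 1 Introduction

The local average treatment effect (LATE) assumptions of Imbens and Angrist (1994) are equivalent to a threshold-crossing model of selection (Vytlacil, 2002). Chen and Xie (2020) extend this equivalence to the conditional LATE (CLATE) model of Abadie (2003). If the direction of monotonicity does not vary with the covariates $X$, then

$$D_z=\mathbf 1\{m(z)\ge q(X,U)\}. \tag{1}$$

However many instruments there are, they matter only through the scalar $m(z)$.

One motivation for (1) is that a separate analysis at each covariate value needs too much data. The representation suggests that a problem with $p+d$ regressors can be replaced by two smaller ones: estimating an index of $p$ variables, and estimating a link of $d+1$ variables. This paper asks how far that reduction can be carried when smoothness is assumed only for the observable propensity score.

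The answer depends on the gaps in the support of the instruments. If the support is the whole cube, the suggested rate is attainable. If the support has gaps of size $\delta$, the worst-case rate deteriorates until the index costs as much as $\min(p,\beta)$ regressors, where $\beta$ is the order of smoothness. Theorem 1 gives the whole transition, with matching upper and lower bounds and no logarithmic factors. The lower bounds hold on finite instrument supports, so the countability that Chen and Xie assume for convenience has statistical consequences.

The gaps can be very small. With two instruments, one covariate and $\beta=4$, separability improves the rate from $n^{-4/11}$ to $n^{-2/5}$ on the full square. The improvement disappears on a grid with spacing of order $n^{-3/11}$, although the optimal bandwidth is of order $n^{-1/11}$.

Two literatures are closest to this result. Work on weakly separable and composite regression obtains dimension reduction from regularity of the index and the link (Pinkse, 2001; Horowitz and Mammen, 2007; Juditsky, Lepski and Tsybakov, 2009; Baraud and Birgé, 2014; Schmidt-Hieber, 2020). We show that the CLATE model does not supply that regularity, and that the corresponding rate can be unattainable. Flammarion, Mao and Rigollet (2019) estimate a matrix whose columns are monotone after a common unknown permutation of the rows. That is the same order restriction, but their rows have no geometry and there is no smoothness. To our knowledge, the dependence of the rate on $\delta$ is new.

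Section 2 states and proves the main result. Section 3 gives its implications, Section 4 covers ordered treatments and outcomes, and Section 5 concludes.

## 2 Rate Results

The instruments $Z$ take values in $[0,1]^p$ and the covariates $X$ in $[0,1]^d$, with $p,d\ge1$. Let $\mathcal Z$ be the (closed) support of $Z$. The potential treatment $D_z\in\{0,1\}$ is a measurable function of $z$ and a latent type $\vartheta$. The observed treatment is $D=D_Z$, and the observed outcome is $Y=Y_D$. Distances are in the maximum norm unless stated otherwise. A subset of a set $A$ is *$\delta$-dense* in $A$ if every point of $A$ is within $\delta$ of it.

Fix $\beta>1$ and $L,B\ge1$. Let $\|f\|_\beta$ be the largest of the supremum norms of the partial derivatives of $f$ of order at most $\lceil\beta\rceil-1$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of top order. Let $\mathcal H$ be the set of $f:[0,1]^{p+d}\to[0,1]$ with $\|f\|_\beta\le L$.

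**Assumption 1 (Conditional Independence).** $(\vartheta,Y_1,Y_0)\perp Z\mid X$.

**Assumption 2 (Monotonicity).** For all $z,z'\in\mathcal Z$, either $P(D_z\ge D_{z'})=1$ or $P(D_z\le D_{z'})=1$.

**Assumption 3 (Design).** $\mathcal Z$ is $\delta$-dense in $[0,1]^p$. The support of $X$ is $[0,1]^d$, and $X$ has a conditional density given $Z$ that is bounded by $B$.

**Assumption 4 (Smoothness).** The propensity score $\pi(z,x)=P(D_z=1\mid X=x)$, $z\in\mathcal Z$, is the restriction of a function in $\mathcal H$.

Assumptions 1 and 2 are the CLATE model. Call $f$ *rank invariant* on $\mathcal Z$ if, for all $z,z'\in\mathcal Z$, either $f(z,\cdot)\ge f(z',\cdot)$ or $f(z,\cdot)\le f(z',\cdot)$. Let $\mathcal F(\mathcal Z)$ be the set of such functions in $\mathcal H$. The assumptions imply $\pi\in\mathcal F(\mathcal Z)$. Conversely, every member of $\mathcal F(\mathcal Z)$ arises from $D_z=\mathbf 1\{U\le\pi(z,X)\}$, with $U$ uniform and independent of $(Z,X)$.

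We observe $n$ independent copies of $(D,Z,X)$. Define

$$R_n(\delta)=\sup_Q\ \inf_{\hat\pi}\ \sup_{\pi\in\mathcal F(\mathcal Z)}\mathbb E\int|\hat\pi-\pi|\,dQ,$$

where $Q$ ranges over the laws of $(Z,X)$ that satisfy Assumption 3. The loss is the share of individuals whose choice is changed when $\pi$ is replaced by $\hat\pi$ in the rule $\mathbf 1\{U\le\pi(Z,X)\}$.

Write $\rho_n(k)=n^{-\beta/(2\beta+k)}$ for the usual rate with $k$ regressors (Stone, 1982). If the direction of monotonicity may depend on $x$, every $\pi\in\mathcal H$ is possible and the rate is $\rho_n(p+d)$.

**Theorem 1 (Minimax Rate for CLATE).** *Let*

$$s=\min(p,\beta),\qquad \kappa=\frac{\beta-s/p}{\beta-1},$$

*and*

$$r_n(\delta)=\max\left\{\rho_n(p),\ \rho_n(d+1),\ \min\left[\rho_n(d+s),\ \Big(\frac{\delta^\kappa}{n}\Big)^{\frac{\beta}{(2+\kappa)\beta+d+1}}\right]\right\}.$$

*There are constants $c,C>0$, depending only on $(p,d,\beta,L,B)$, such that for all $n\ge1$ and $\delta\in[0,1]$,*

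$$c\,r_n(\delta)\le R_n(\delta)\le C\,r_n(\delta).$$

*The estimator in the upper bound depends on $Q$ only through $\mathcal Z$. The lower bound holds for a design, depending on $n$ and $\delta$, in which $X$ is uniform and independent of $Z$, and $Z$ is obtained by moving a uniform vector by at most $\delta$. If $\delta>0$, its support can be taken finite.*

The first two terms of $r_n(\delta)$ are the costs of a smooth index and a smooth link. The third is the cost of the gaps. On the full cube, the segment from a minimizer to a maximizer of the index passes through every index value, so the propensity score along that segment determines the link. A discrete support need not contain such a path. Different regions can then use different index values, and one region says little about another.

The exponent $\kappa$ equals one when $\beta\ge p$ and exceeds one when $\beta<p$. This is the smoothness threshold in the theorem of Sard (1942). Below it, the least favorable index is a finite version of the counterexample of Whitney (1935). We build it from sums of staircases, in the spirit of Grinberg (1985).

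### Proof of Theorem 1

Constants $c,C$, and those implicit in $\asymp$, depend only on $(p,d,\beta,L,B)$. For $h\in(0,1]$, put $\varepsilon=h^\beta$ and

$$N=\min\{h^{-s},\ h^{-1}\max(1,\delta/\varepsilon)^\kappa\},\qquad \mathcal E=\max\{h^{-p},\ h^{-d}N\}.$$

The ratio $\mathcal E/\varepsilon^2$ decreases strictly in $\varepsilon$. Solving term by term shows that it equals $n$ at $\varepsilon=r_n(\delta)$. Let $h$ be the largest power of two with $h^\beta\le r_n(\delta)$ and $h\le h_0$, where $h_0$ is a small constant. Then

$$\varepsilon\asymp r_n(\delta),\qquad n\varepsilon^2\le\mathcal E\le Cn\varepsilon^2. \tag{2}$$

A *cell* is a closed dyadic cube of side $h$ in $[0,1]^p$. All cubes have sides parallel to the axes.

#### The upper bound

The first lemma is standard. Write $\sigma_g(A)=\sup_A\sum_i|\partial_i g|$, and write $|g(A)|$ for the length of the interval $g(A)$.

**Lemma 1.** *There is a constant $\eta$, a negative power of two, such that the following hold whenever $\|g\|_\beta\le2L$ and $A\subset[0,1]^p$ is a cube of side $t$.*

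*(a) $\sigma_g(A)\le C(|g(A)|/t+t^{\beta-1})$.*

*(b) If $G\subset A$ is $\eta t$-dense in $A$, then $\sup_A|g|\le2\sup_G|g|+Ct^\beta$.*

*Proof.* Let $g_0$ be the Taylor polynomial of degree $\lceil\beta\rceil-1$ at the center of $A$. On $A$, it approximates $g$ within $Ct^\beta$, and its gradient approximates that of $g$ within $Ct^{\beta-1}$. Scaling and the equivalence of norms on polynomials give $\sigma_{g_0}(A)\le C|g_0(A)|/t$. This proves (a). By (a),

$$\sup_A|g|\le\sup_G|g|+C\eta\,(2\sup_A|g|+t^\beta),$$

which gives (b) for small $\eta$. ∎

The next lemma replaces the segment argument when the support has gaps.

**Lemma 2.** *There is a constant $c_0\in(0,1/2]$ with the following property. Suppose $\varepsilon\le\delta\le c_0h$, $\mathcal Z$ is $\delta$-dense, and $\|m\|_\beta\le L$. Then one can select at most $Ch^{-1}(\delta/\varepsilon)^\kappa$ cells so that every cell contains some $z\in\mathcal Z$ with $|m(z)-m(z')|\le2\varepsilon$ for some $z'\in\mathcal Z$ in a selected cell.*

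*Proof.* Put $\tau=\varepsilon/\delta$, so that $h^{\beta-1}/c_0\le\tau\le1$. Call a cube $A$ *slow* if $\sigma_m(A)\le\tau$, and *fast* otherwise. If $A$ has side at least $h$, then $\mathcal Z\cap A$ is $2\delta$-dense in $A$.

*Fast cells.* Let $A$ be a fast cell and $\sigma=\sigma_m(A)$. For small $c_0$, Lemma 1(a) gives $|m(A)|\ge c\sigma h$. Since $\varepsilon\le\sigma\delta$, a maximal $\varepsilon$-separated subset of $m(\mathcal Z\cap A)$ is $3\sigma\delta$-dense in $m(A)$. It therefore has at least $ch/\delta$ elements. So the $\varepsilon/2$-neighborhood of $m(\mathcal Z\cap A)$ has Lebesgue measure at least $c\tau h$.

Select a maximal family of fast cells for which these neighborhoods are disjoint. All the neighborhoods lie in $[-L-1,L+1]$, so at most $C/(\tau h)$ cells are selected. By maximality, the conclusion holds for every fast cell.

*Slow cells.* Let $A$ be a slow cube of side $t\ge h$. To *scan* $A$, join a minimizer and a maximizer of $m$ on $A$ by a segment, and select the at most $Ct/h$ cells within $2\delta$ of it. Every value in $m(A)$ is then within $2\delta\tau=2\varepsilon$ of the value at a support point in a selected cell. It suffices to scan cubes whose images under $m$ cover the images of all slow cells.

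Let $t_0=\tau^{1/(\beta-1)}\in[h,1]$, and let $t_1$ be the largest power of two not exceeding $t_0^{s/p}$. Then $t_1\ge\max(h,t_0/2)$. First scan every slow dyadic cube of side $t_1$. This selects at most $Ct_1^{1-p}/h$ cells.

Each remaining slow cell lies in a fast dyadic cube of side $t_1$. Enlarging the cell continuously to that cube yields a cube $A$ that contains the cell, has side $t\le t_1$, and satisfies $\sigma_m(A)=\tau$. Apply Lemma 1(a) to a subcube of side $\min(t,c_1t_0)$ containing a point where $\sigma_m(A)$ is attained. For a small constant $c_1$, this gives $|m(A)|\ge c\tau\min(t,t_0)$. Scanning $A$ therefore selects at most

$$\frac{Ct}{h}\le\frac{Ct_1}{\tau t_0h}\,|m(A)|$$

cells. Among these finitely many intervals $m(A)$, take a minimal subfamily with the same union, and scan the corresponding cubes. No point lies in three intervals of a minimal subfamily, so their lengths sum to at most $4L$.

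Since $\tau t_0=t_0^\beta$, the total number of selected cells is at most

$$Ch^{-1}\big(\tau^{-1}+t_1^{1-p}+t_1t_0^{-\beta}\big).$$

Finally, $\kappa\ge1$, $\ t_1^{-p}\le Ct_0^{-s}\le Ct_0^{-\beta}$, and $t_1t_0^{-\beta}\le\tau^{-\kappa}$. ∎

Let $\mathcal G(\mathcal Z)$ consist of those $f\in\mathcal H$ that have an *index* $m_f$ with $\|m_f\|_\beta\le L$ and

$$\int|f(z,x)-f(z',x)|\,dx\le|m_f(z)-m_f(z')|\qquad\text{for all }z,z'\in\mathcal Z. \tag{3}$$

Taking $m_f(z)=\int f(z,x)\,dx$ shows that $\mathcal F(\mathcal Z)\subset\mathcal G(\mathcal Z)$. The upper bound thus follows from the next lemma.

**Lemma 3.** *Under Assumption 3, suppose a response $V\in[0,1]$ has regression function $f\in\mathcal G(\mathcal Z)$. There is an estimator, depending on $Q$ only through $\mathcal Z$, with $\mathbb E\int|\hat f-f|\,dQ\le C\varepsilon$.*

*Proof.* For $f,f'\in\mathcal G(\mathcal Z)$, write $\Delta(z)=\int|f(z,x)-f'(z,x)|\,dx$. Lemma 1(b) also holds for $\Delta$. To see this, apply it to $g(z)=\int(f-f')(z,x)u(x)\,dx$ and take the supremum over $|u|\le1$.

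We partition $\mathcal G(\mathcal Z)$ into at most $e^{C\mathcal E}$ classes, within each of which $\sup_{\mathcal Z}\Delta\le C\varepsilon$. We use the theorem of Kolmogorov and Tikhomirov (1959): a $\beta$-Hölder ball on $[0,1]^k$ can be partitioned into at most $\exp(C\varepsilon^{-k/\beta})$ sets of uniform diameter at most $\varepsilon$.

First fix an index for each function, and partition according to the index into at most $\exp(Ch^{-p})$ classes. In each class, let $m$ be the index of one member. By (3), any two members satisfy

$$\Delta(z)\le\Delta(z')+2|m(z)-m(z')|+4\varepsilon\qquad(z,z'\in\mathcal Z). \tag{4}$$

Given a finite set $\Lambda\subset[0,1]^p$, we can split the class into at most $\exp(C|\Lambda|h^{-d})$ parts within which $\Delta\le\varepsilon$ on $\Lambda$. Each of the following choices then gives $\sup_{\mathcal Z}\Delta\le C\varepsilon$.

1. For each interval $[j\varepsilon,(j+1)\varepsilon)$ that meets $m(\mathcal Z)$, take one support point with its value there, and apply (4). Here $|\Lambda|\le Ch^{-\beta}$.
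2. Take an $\eta h$-dense grid in every cell and apply Lemma 1(b). Here $|\Lambda|\le Ch^{-p}$.
3. If $\delta\le c_0h$, apply Lemma 2 with $\max(\delta,\varepsilon)$ in place of $\delta$, which is allowed for small $h_0$. Take an $\eta h$-dense grid in each selected cell, so that $|\Lambda|\le Ch^{-1}\max(1,\delta/\varepsilon)^\kappa$. Lemma 1(b) gives $\Delta\le C\varepsilon$ on the selected cells. By (4), $\Delta\le C\varepsilon$ at some point of every cell. Now apply Lemma 1(b) to the dyadic cubes of side $h/\eta$.

If $\delta>c_0h$, then $h^{-1}\max(1,\delta/\varepsilon)^\kappa\ge c_0h^{-\beta}$, so the third choice is not needed. In all cases we can take $|\Lambda|\le CN$, and the partition has the required size.

We finish with the minimum distance method of Yatracos (1985). Let $f_1,\dots,f_M$ represent the classes, let $g_{ij}=\operatorname{sign}(f_i-f_j)$, and let $\mathbb E_n$ denote the sample mean. Choose $\hat f$ among the $f_l$ to minimize $\max_{i,j}|\mathbb E_n[(V-f_l)g_{ij}]|$. Put

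$$\xi=\max_{i,j,l}\big|(\mathbb E_n-\mathbb E)[(V-f_l)g_{ij}]\big|.$$

Hoeffding's inequality and (2) give $\mathbb E\xi\le C\sqrt{\log(2M)/n}\le C\varepsilon$. The representative $f_*$ of the true $f$ satisfies $\alpha:=\int|f_*-f|\,dQ\le C\varepsilon$, by the density bound. Its criterion value is at most $\alpha+\xi$, and hence so is that of $\hat f$. Using the sign function of the pair $(\hat f,f_*)$ gives $\int|\hat f-f_*|\,dQ\le2\alpha+2\xi$. Thus $\int|\hat f-f|\,dQ\le3\alpha+2\xi$. ∎

#### The lower bound

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $(0,1)$, is positive on $[1/4,3/4]$, and has $|\varphi'|\le1$. The *bump* on a cube is the product of copies of $\varphi$ rescaled to its sides. Let $X$ be uniform and independent of $Z$, and let $\mu$ be the law of $Z$.

**Lemma 4.** *Let $h\in(0,1]$, $\varepsilon=h^\beta$ and $\|m_0\|_\beta\le C$. Let $b_1,\dots,b_I:[0,1]^p\to[0,1]$ be smooth functions with disjoint supports. Suppose that $\int b_i\,d\mu\asymp1/I$, and that their derivatives of order $j\le\lceil\beta\rceil$ are bounded by $Ch^{-j}$. Suppose also that*

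$$m_0(z)+\varepsilon\sum_i b_i(z)\psi_i(x) \tag{5}$$

*is rank invariant on $\mathcal Z$ for all functions $\psi_i:[0,1]^d\to[0,1]$. If $n\varepsilon^2\le CIh^{-d}$, the minimax risk over $\mathcal F(\mathcal Z)$ is at least $c\varepsilon$.*

*Proof.* Divide $[0,1]^d$ into $\lfloor1/h\rfloor^d$ equal cubes, with bumps $\phi_l$. For a binary array $\omega$, set

$$\pi_\omega(z,x)=\tfrac12+a\Big(m_0(z)+\varepsilon\sum_{i,l}\omega_{il}b_i(z)\phi_l(x)\Big).$$

The perturbation has derivatives of order $j\le\lceil\beta\rceil$ bounded by $Ch^{\beta-j}$, so its Hölder norm is bounded. For a small constant $a>0$, each $\pi_\omega$ lies in $\mathcal F(\mathcal Z)$ and takes values in $[1/4,3/4]$.

Changing one entry of $\omega$ changes $\pi_\omega$ by at least $ca\varepsilon h^d/I$ in $L^1(Q)$, and different entries act on disjoint sets. The Kullback–Leibler divergence between the two sample laws is at most $Cna^2\varepsilon^2h^d/I$, which is at most $1/2$ for small $a$. Their total variation distance is then at most $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator of $\omega$ gets at least a quarter of the entries wrong in expectation, for some $\omega$. Estimating each entry by the value that best fits $\hat\pi$ in $L^1(Q)$ on its set gives the result. ∎

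By (2), either $n\varepsilon^2\le h^{-p}$ or $n\varepsilon^2\le Nh^{-d}$. In the first case, take $\mu$ uniform and $\pi_\omega=\frac12+a(z_1+\varepsilon\sum_i\omega_ib_i(z))$, where the $b_i$ are the bumps on the cells. These functions do not depend on $x$, so they are rank invariant. The same calculation gives risk at least $c\varepsilon$.

In the second case we need a construction with $I\asymp N$. Define $\delta_*$ by $(\delta_*/\varepsilon)^\kappa=h^{1-s}$. Replacing $\delta$ by $\min(\delta,c_2\delta_*)$, for a small constant $c_2$, shrinks the set of designs and changes $N$ by at most a constant factor. We may therefore assume

$$(\delta/\varepsilon)^\kappa\le c_2h^{1-s},\qquad N=h^{-1}\max(1,\delta/\varepsilon)^\kappa. \tag{6}$$

Let $C_1\ge1$ be the constant, depending only on $p$ and $\beta$, that is specified in Case 3.

**Case 1: $\delta\le2^pC_1\varepsilon$.** By (6), this case includes $p=1$. Take $\mu$ uniform, $m_0(z)=z_1$, and $b_i(z)=\varphi(z_1/h-i)$ for $0\le i<1/h$. The function (5) depends on $z$ only through $z_1$. It is nondecreasing in $z_1$ because $\varepsilon\le h$. Here $I=1/h\asymp N$.

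**Case 2: $\delta>2^pC_1\varepsilon$ and $\beta\ge p\ge2$.** Now $\kappa=1$. Let $u=\lfloor(\delta/\varepsilon)^{1/(p-1)}\rfloor$ and $J=u^{p-1}$. By (6), $u\le1/h$ and $\delta\le c_2h$. Divide $[0,1]^{p-1}$ into equal cubes $A_0,\dots,A_{J-1}$, with bumps $\chi_j$.

To generate $Z$, draw a uniform vector. If its last $p-1$ coordinates lie in $A_j$, round its first coordinate to the nearest point of $\delta(\mathbb Z+j/J)\cap[0,1]$. Take

$$m_0(z)=z_1,\qquad b_{ij}(z)=\varphi(z_1/h-i)\,\chi_j(z_2,\dots,z_p).$$

There are $I=J/h\asymp N$ such functions. They satisfy the derivative bounds, and $\int b_{ij}\,d\mu\asymp h/J$.

Two support points with different first coordinates differ in that coordinate by at least $\delta/J\ge\varepsilon$. The perturbation in (5) lies in $[0,\varepsilon]$, so it cannot reverse their order. Two support points with the same first coordinate have the same $j$. The difference between their values of (5) is then a constant multiple of a single $\psi_{ij}\ge0$. Hence (5) is rank invariant.

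**Case 3: $\delta>2^pC_1\varepsilon$ and $\beta<p$.** Now $\kappa=\beta(p-1)/(p(\beta-1))$. We construct an index with many plateaus at distinct heights and steep slopes between them.

*The staircase.* For an integer $k\ge1$, put $\ell=2^{-k}$ and $v=\ell^p$. Define a nondecreasing function $w$ on $[0,1]$ with $2^k$ flat steps, each of length $\ell/2$. The step whose number has binary expansion $\sum_{l<k}a_l2^l$ has height $v\sum_{l<k}a_l2^{pl}$.

For each $0\le l<k$, there are $2^{k-1-l}$ rises between consecutive steps whose height $y$ lies in $[v2^{pl}/2,v2^{pl}]$, and these are all the rises. Since $\beta<p$,

$$\sum_{\text{rises}}y^{1/\beta}\asymp\sum_{l<k}2^{(k-l)(1-p/\beta)}\asymp1.$$

Give a rise of height $y$ the width $\lambda y^{1/\beta}$, where $\lambda\asymp1$ makes the widths sum to $1/2$. On each rise, let $w$ be a rescaled copy of the function $\theta$ with $\theta(0)=0$, $\theta(1)=1$ and $\theta'(t)\propto(t(1-t))^{\beta-1}$.

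These copies have uniformly bounded Hölder norms. Their derivatives of orders $1,\dots,\lceil\beta\rceil-1$ vanish at the endpoints. Also, $\theta'\ge c\min(\theta,1-\theta)^{1-1/\beta}$. Hence, uniformly in $k$,

$$\|w\|_\beta\le C,\qquad w'\ge c\operatorname{dist}(w,v\mathbb Z)^{1-1/\beta}.$$

Choose $C_1$ so that

$$w'\ge v^{1-1/\beta}/C_1\quad\text{wherever}\quad\operatorname{dist}(w,v\mathbb Z)\ge v/2^{p+3}. \tag{7}$$

Let $W(z)=\sum_{i=1}^p2^{i-1}w(z_i)$. Products of flat steps are cubes of side $\ell/2$, which we call plateaus. On a plateau, $W/v$ is the integer obtained by interleaving the binary digits of the $p$ step numbers. So we can number the plateaus $j=0,\dots,1/v-1$, with $W=jv$ on plateau $j$.

*The scales.* Let $k$ be the largest integer with $v^{1-1/\beta}\ge C_1\varepsilon/\delta$. The case assumption ensures $k\ge1$. Then $\ell^{1-p}\asymp(\delta/\varepsilon)^\kappa$, and (6) gives $\ell^{1-p}\le c_2h^{1-\beta}$. Put $T=\ell/h$, which is a power of two. We have $T\varepsilon/v\le c_2$ and $T^{1-p}\le c_2h^{p-\beta}\le c_2$. For small $c_2$, therefore,

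$$T\varepsilon\le v/4,\qquad T\ge2^{p+1},\qquad \varepsilon\le v/2^{p+3}. \tag{8}$$

*The perturbations.* Fix smooth nonincreasing functions $\chi,\zeta:[0,\infty)\to[0,1]$. The function $\chi$ equals one on $[0,1/8]$ and vanishes on $[1/5,\infty)$. The function $\zeta$ equals one near zero, vanishes on $[1/8,\infty)$, and is linear where its value lies in $[1/4,3/4]$. Let $t_j(z)$ be the Euclidean distance from $z$ to the center of plateau $j$, divided by $\ell$. Define

$$m_0=W+\sum_j\Big(\frac v4\chi(t_j)+T\varepsilon\,\zeta(t_j)\Big),\qquad b_{ij}=\varphi\big(T\zeta(t_j)-i\big),\quad \frac T4\le i<\frac{3T}4.$$

Thus $m_0$ adds a small hill inside each plateau. Its Hölder norm is bounded because $T\varepsilon\le v\le\ell^\beta$. The $b_{ij}$ are supported on disjoint shells inside the plateaus, and each has Lebesgue integral of order $v/T$. They satisfy the derivative bounds of Lemma 4 because $T/\ell=1/h$. Their number is

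$$I=\frac{T}{2v}=\frac{\ell^{1-p}}{2h}\asymp N.$$

*Rank invariance.* For each pair $(i,j)$, call the open interval $jv+v/4+(i\varepsilon,(i+1)\varepsilon)$ a *band*. By (8), it lies in $jv+(v/4,v/2)$, and the bands are disjoint. Let $S$ be the closed set of points $z$ for which $W(z)$ lies in no band. It contains the plateaus. Put

$$H(t,x)=t+\varepsilon\sum_{i,j}\varphi\Big(\frac{t-jv-v/4}{\varepsilon}-i\Big)\psi_{ij}(x).$$

This function is nondecreasing in $t$, since $|\varphi'|\le1$.

On $S$, the function (5) equals $H(m_0(z),x)$. Indeed, where $\zeta(t_j)>0$ we have $m_0=jv+v/4+T\varepsilon\zeta(t_j)$, and the two sums agree term by term. At every other point of $S$, all the $b_{ij}$ vanish and $m_0$ lies in no band. Hence (5) is rank invariant on $S$.

*The design.* Suppose $z\notin S$. Then $\operatorname{dist}(W(z),v\mathbb Z)\ge v/4$, so some coordinate satisfies $\operatorname{dist}(w(z_i),v\mathbb Z)\ge v/2^{p+2}$. Increase $z_i$ until $w(z_i)$ has risen by $\varepsilon$. By (8), this happens within a single rise, and (7) applies throughout. The distance traveled is at most $C_1\varepsilon v^{1/\beta-1}\le\delta$.

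During this move $W$ rises by at least $\varepsilon$, so it reaches the upper endpoint of its band. Stop there. The resulting point is in $S$ and on no plateau. Let $\mu$ be the law obtained by moving a uniform vector in this way whenever it falls outside $S$, using the first eligible coordinate. The support of $\mu$ is $\delta$-dense and contained in $S$. Moreover, $\mu$ agrees with Lebesgue measure on the plateaus. Lemma 4 now applies.

It remains to obtain finite supports when $\delta>0$. Carry out the construction with $\delta/2$, which changes $r_n$ by at most a constant factor. Then round $Z$ to a sufficiently fine finite subset of its support. Rank invariance passes to subsets, and the integrals of the $b_i$ change arbitrarily little. This completes the proof of Theorem 1. ∎

## 3 Implications

Theorem 1 identifies when separability has its full value and when it has none.

**Corollary 1 (Rounded Instruments).** *Let $p\ge2$ and $h_n=n^{-1/(2\beta+p+d)}$.*

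*(i) $R_n(0)\asymp\rho_n(\max\{p,d+1\})$. If $p\le d+1$, then $R_n(\delta_n)\asymp R_n(0)$ if and only if $\delta_n=O(\rho_n(d+1))$.*

*(ii) If $\beta\ge p$, then $R_n(\delta_n)\asymp\rho_n(p+d)$ if and only if $\liminf_n\delta_n/h_n^{\beta+1-p}>0$. If $\beta<p$, then $R_n(\delta_n)=o(\rho_n(p+d))$ for every sequence $\delta_n$.*

*(iii) Let $\beta\ge p$. Let $Z$ be uniform on the grid $\{0,\delta_n,2\delta_n,\dots,1\}^p$, and let $X$ be uniform and independent of $Z$. If*

$$h_n^{(\beta-1)/(p-1)}\le\delta_n\le h_n,$$

*then the minimax risk over $\mathcal F(\mathcal Z)$ for this design is of order $\rho_n(p+d)$ as $n\to\infty$.*

Under the condition in part (i), the index rate is guaranteed only if the gaps are of no larger order than the estimation error itself. It is not enough for them to be small relative to the bandwidth. Part (iii) shows that the gain can be lost entirely on an ordinary grid.

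*Proof of Corollary 1.* The term involving $\delta$ in $r_n(\delta)$ equals $\rho_n(d+1)$ at $\delta=\rho_n(d+1)$. When $\beta\ge p$, it equals $\rho_n(p+d)$ at $\delta=h_n^{\beta+1-p}$. Parts (i) and (ii) follow from Theorem 1, as does the upper bound in (iii).

For the lower bound in (iii), drop the subscript $n$ and apply Lemma 4 with $m_0(z)=\sum_i(\delta/4)^{i-1}z_i$. Let the $b_i$ be $4^{-p}$ times the bumps on $\lfloor1/(8h)\rfloor^p$ equal cubes. Since $\delta\le h$, we have $\int b_i\,d\mu\asymp h^p$. Also, $n\varepsilon^2=h^{-p-d}$.

Because $\varepsilon/h\le\delta^{p-1}$, the derivative of (5) in $z_i$ lies between $\frac12(\delta/4)^{i-1}$ and $\frac32(\delta/4)^{i-1}$. Suppose two grid points first differ in coordinate $i$, with $z_i>z_i'$. For every $x$, the value of (5) at $z$ exceeds its value at $z'$ by at least

$$\frac\delta2\Big(\frac\delta4\Big)^{i-1}-\frac32\sum_{j>i}\Big(\frac\delta4\Big)^{j-1}\ge0.$$

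So (5) respects the lexicographic order and is rank invariant. ∎

One might try to avoid the lower bound by taking the components of (1) to be smooth. That is an additional assumption, even when the support is an interval.

**Example 1 (No Smooth Representation).** Let $\mathcal Z=[0,1]$ and, for this example only, let $X$ be binary. Set

$$\pi(z,0)=\tfrac12-e^{-1/(1/3-z)}\mathbf 1\{z<\tfrac13\},\qquad \pi(z,1)=\tfrac12+(z-\tfrac23)^2e^{-1/(z-1/3)}\mathbf 1\{z>\tfrac13\}.$$

Both functions are infinitely differentiable. Each is a nondecreasing function of their sum, so $\pi$ is rank invariant. Any representation (1) gives $\pi(z,x)=H_x(m(z))$ with nondecreasing $H_x$. We claim that $m$ and $H_1$ cannot both be differentiable with one of them twice differentiable.

Suppose they are, and let $t^*=m(2/3)$. Since $\pi(0,0)<\pi(2/3,0)$, we have $m(0)<t^*$. The function $H_1$ is constant on $[m(0),t^*]$, so $H_1'(t^*)=0$. Since $\pi(\cdot,1)$ has a strict local minimum at $2/3$, so does $m$, and $m'(2/3)=0$. If either $m$ or $H_1$ is twice differentiable, it follows that $\pi(z,1)-\frac12=o((z-\frac23)^2)$. This contradicts the definition of $\pi$.

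## 4 Ordered Treatment Levels

Let $D_z$ now take values in $\{1,\dots,K\}$, with $K\ge2$ and potential outcomes $Y_1,\dots,Y_K$. Assumption 1 is understood to include all the potential outcomes, and Assumption 2 is unchanged. For a measurable function $g$ with values in $[0,1]$, define

$$f_g(z,x)=\mathbb E[g(Y_{D_z},D_z)\mid X=x],\qquad \bar D(z,x)=\mathbb E[D_z\mid X=x].$$

If outcomes lie in $[0,1]$ and $g(Y,D)=Y$, then $f_g(z,x)$ is the conditional mean outcome under a policy that sets the instruments to $z$.

**Corollary 2 (Ordered Treatment Levels).** *Let Assumptions 1–3 hold, with $\mathcal Z$ known. Suppose that $f_g$ extends to a function in $\mathcal H$, and that $\bar D$ extends to a function with $\|\bar D\|_\beta\le KL$. Then $f_g$ can be estimated with $L^1(Q)$ risk at most $Cr_n(\delta)$, where $C$ may also depend on $K$. In the worst case over designs, this rate is optimal for $g=\mathbf 1\{D>k\}$ with $1\le k<K$, and for $g=Y$ with outcomes in $[0,1]$.*

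*Proof.* By monotonicity,

$$|f_g(z,x)-f_g(z',x)|\le P(D_z\ne D_{z'}\mid X=x)\le|\bar D(z,x)-\bar D(z',x)|,$$

and the last difference does not change sign with $x$. Hence (3) holds with the index $\int\bar D(z,x)\,dx$. Lemma 3, with $KL$ in place of $L$ and $V=g(Y,D)$, gives the upper bound.

For the lower bound, use only the levels $k$ and $k+1$, with $Y_k=0$ and $Y_{k+1}=1$. Both targets then equal the propensity score of a binary CLATE model, and Theorem 1 applies. ∎

## 5 Conclusion

Global monotonicity always reduces the instruments to one index, but it need not reduce them to one statistical dimension. For Hölder propensity scores, the worst-case cost of the index ranges from one regressor to $\min(p,\beta)$ regressors, and Theorem 1 gives the rate for every gap size.

The theorem is a worst-case statement, so particular supports can allow faster rates. The estimator uses the support and the smoothness parameters, and it is not computationally practical. Adaptive and efficient estimators, and the full rate on regular grids or randomly drawn supports, remain open.
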